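\documentclass[11pt]{article}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{fullpage,enumerate,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}[thm]{Definition}
\newtheorem{myprop}[thm]{Proposition}
\newtheorem{mylemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assmp}[thm]{Assumption}
\newtheorem{obs}[thm]{Observation}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\kernel}{\mathsf{K}}
\newcommand{\Normal}{\mathsf{N}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
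\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nonparametric adaptive control under Gaussian noise:\\ model matching and optimal randomized algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-based adaptive control can make a noise-free system with unknown dynamics converge to its reference model. Under persistent noise the cumulative estimation error is in general unbounded, and so are the guarantees derived from it. We show that the closed loop can still match the reference model in law over the entire infinite horizon. We consider matched uncertainty in a reproducing kernel Hilbert space, with an observed input channel that carries Gaussian white noise of known covariance. No stability is assumed.

In discrete time, for every bounded continuous kernel and every horizon $T$, we determine the minimax relative entropy between the closed-loop and reference state trajectories, in the worst case over systems and up to factors that depend only on the input dimension. The two infinite-horizon laws can be made mutually absolutely continuous for all systems if and only if the Kolmogorov widths of the kernel are square summable. For Sobolev smoothness $s>n/2$ on the $n$-dimensional cube, the minimax cost is bounded if $s>n$, of order $\sqrt{\log T}$ if $s=n$, and of order $T^{(n-s)/(n+s)}$ if $s<n$. These rates are attained by kernel least squares started from a random function. Randomization is necessary: deterministic controllers pay at least order $T^{n/(2s+n)}$. In continuous time, a randomized constant-gain law has bounded cost for every smooth kernel and every nonexplosive, locally Lipschitz reference model.
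\end{abstract}

\section{Introduction}

The purpose of model reference adaptive control is to make an unknown system behave as it would if its dynamics were known. \citet{bts} showed that this does not require a finite parameterization. If the matched uncertainty $h$ lies in a reproducing kernel Hilbert space (RKHS), the nominal error dynamics has a Lyapunov function, and there is no noise, their controller drives the tracking error to zero at a finite total cost.

It is natural to ask whether any statement of this kind survives noise. The usual analysis suggests that none does. It controls the closed loop through the cumulative squared difference between the input and $h$. Over $T$ steps this quantity grows like $\log T$ for one unknown parameter, and polynomially for Sobolev classes.

We instead compare the law of the closed-loop state trajectory directly with the law of the noisy reference model. If the two laws are mutually absolutely continuous on the infinite horizon, the adaptive system has exactly the same almost sure properties as the reference model. These include recurrence, long-run average costs and the growth rate of excursions. We call this \emph{model matching}.

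A scalar example shows that it is possible. Let $x_{k+1}=u_k-h+w_k$, with $h$ an unknown constant and $w_k$ independent standard Gaussians. Let $u_k$ be the recursive least squares estimate of $h$ with initial gain $\gamma$. If $u_0=0$, the relative entropy between the closed loop and the reference model $x_{k+1}=w_k$ grows like $\frac12\log T$. If instead $u_0$ is drawn from $\Normal(0,\gamma)$, the states are independent and
\[
x_{k+1}\sim\Normal\Big(-\frac{h}{1+\gamma k},\ 1+\frac{\gamma}{1+\gamma k}\Big).
\]
The means and the excess variances are square summable, so the relative entropy stays bounded. The estimate has not become more accurate. Its random error has become independent of the past states, and such an error costs the \emph{square} of its variance.

We determine how far this effect extends. Our setting is a nonlinear system with matched uncertainty whose input channel is observed and carries Gaussian noise of known covariance. For every bounded continuous kernel, we find the optimal relative entropy in discrete time, in the worst case over such systems and up to factors that depend only on the input dimension. The answer is governed by the Kolmogorov widths of the kernel, and model matching is possible for all systems exactly when they are square summable. Randomization was a computational device in \citet{bts}. Here it is necessary, since no deterministic controller guarantees model matching for any nonzero kernel.

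Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:upper} gives the algorithms and their guarantees. Section~\ref{sec:lower} establishes optimality and evaluates the rates for specific kernels. Section~\ref{sec:cont} treats continuous time. Proofs are in the appendices.

\section{Related Work and Summary of Contributions}
\label{sec:related}

\paragraph{Kernel methods in adaptive control}
Adaptive control with radial basis functions goes back to \citet{sanner}. RKHS and Gaussian process formulations were developed by \citet{kurdila} and \citet{chowdhary}. Our starting point is the implementable nonparametric law of \citet{bts}. We keep their matched RKHS uncertainty, add noise, and drop the Lyapunov assumption. Unlike their law, ours use increments of the state.

\paragraph{Stochastic adaptive control}
For self-tuning regulators, the cumulative squared input error obeys logarithmic laws \citep{lai,guo}. Related information-theoretic limits appear in \citet{rissanen} and \citet{raginsky}. \citet{btsregret} prove regret bounds for parametric matched uncertainty under stability assumptions. \citet{kakade} obtain episodic regret bounds for RKHS dynamics in terms of the information gain of \citet{srinivas}, which is essentially a sum of posterior variances. \citet{zhang} and \citet{li} study stability and tracking for nonlinearly parameterized stochastic systems. To our knowledge, none of this work gives equivalence with the reference model on the infinite horizon.

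\paragraph{Randomized estimators}
Our upper bounds start from the whiteness of Kalman filter innovations \citep{kailath}. The Bayesian embedding of \citet{sternby} and \citet{kumar} exploits the Kalman filter by placing a Gaussian prior on the true parameter. We place the randomness in the controller, which gives a statement for each fixed $h$. Random initial functions were used for exploration by \citet{osband}. Perturbed observations are standard in ensemble Kalman filtering \citep{burgers}.

\paragraph{Relative entropy as an objective}
Minimizing the divergence between the closed loop and an ideal distribution was proposed by \citet{karny}. That a small change of variance has quadratic cost is the basis of the square root law in covert communication \citep{bash}.

\paragraph{Contributions}
The main results are the minimax formula in Theorem~\ref{thm:minimax} and the characterization of model matching in Theorem~\ref{thm:dichotomy}. The upper bound needs an estimate of the sum of \emph{squared} posterior variances that loses no logarithms. We obtain it from Hardy's inequality and a projection argument similar to that of \citet{vakili}. The lower bound rests on a two-point lemma: hiding a shift of size $\delta$ requires order $\delta$ nats of information about its sign, while one observation supplies only order $\delta^2$. The lemma uses a change of expectation inequality of the kind studied by \citet{derumigny}. We apply it to an Assouad hypercube \citep{tsybakov} built on a Newton basis \citep{muller}.

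\section{Problem Formulation}
\label{sec:problem}

\paragraph{Adaptive control}
A \emph{system} is a recursion
\begin{equation}
\label{eq:system}
x_{k+1}=F_k(x_k,y_k,\omega_k),\qquad y_k=u_k-h(z_k)+w_k,\qquad z_k=\zeta_k(x_k)\in Z\subseteq\R^n,
\end{equation}
on a Euclidean state space. The Borel maps $F_k$ and $\zeta_k$ are known, $u_k\in\R^d$ is the input, and $h:Z\to\R^d$ is unknown. The $w_k$ are i.i.d.\ $\Normal(0,I_d)$; any other known nonsingular covariance reduces to this case by a linear change of the input. The sequence $\omega=(x_0,\omega_0,\omega_1,\dots)$ is independent of $w$ and is otherwise arbitrary.

A \emph{controller} chooses $u_k$ as a measurable function of $x_{\le k}$, $y_{<k}$ and a random seed independent of $(\omega,w)$. It is \emph{deterministic} if it does not use the seed. The basic example of \eqref{eq:system} is the matched uncertainty form
\[
x_{k+1}=f(x_k,k)+g(x_k,k)\big(u_k-h(x_k)+w_k\big).
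\]
When $g$ has full column rank, $y_k$ can be computed from two consecutive states.

\paragraph{Model matching}
The \emph{reference model} is \eqref{eq:system} with the ideal input $u_k=h(z_k)$, so that $y_k=w_k$. For $T\in\N\cup\{\infty\}$, let $Q^T$ be the law of its state trajectory up to time $T$. Let $P_h^T$ be the corresponding law for the closed loop, averaged over the seed. A controller \emph{matches the model} at $h$ if $P_h^\infty$ and $Q^\infty$ are mutually absolutely continuous. For a ball in an RKHS $\calH$, the minimax cost is
\begin{equation}
\label{eq:minimax}
M_T(B):=\sup_{\text{systems}}\ \inf_{\text{controllers}}\ \sup_{\norm{h}_\calH\le B}\KL(P_h^T\,\|\,Q^T).
\end{equation}
We write $M_T^{\det}(B)$ when the infimum is restricted to deterministic controllers.

\subsection{Notation}
The Euclidean, operator and Frobenius norms are $|\cdot|$, $\norm{\cdot}_{\rm op}$ and $\norm{\cdot}_F$. We write $\KL$ for relative entropy, $\TV(P,Q)=\sup_E|P(E)-Q(E)|$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The R\'enyi divergence $D_2(P\|Q)=\log\int(dP/dQ)^2dQ$ is an upper bound for $\KL(P\|Q)$. A Gaussian process with mean $m$ and covariance $\kernel$ is denoted $\mathsf{GP}(m,\kernel)$.

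\subsection{Assumptions}
The following assumption is in force throughout Sections~\ref{sec:upper} and~\ref{sec:lower}.

\begin{assmp}[Bounded kernel]
\label{assmp:kernel}
The space $\calH$ is the RKHS of a continuous kernel $\kernel:Z\times Z\to\R^{d\times d}$, normalized so that $\sup_z\norm{\kernel(z,z)}_{\rm op}=1$.
\end{assmp}

\begin{mydef}[Widths]
For $j\ge1$, the $j$th Kolmogorov width of the kernel is
\[
a_j:=\inf_{\dim V<j}\ \sup_{z\in Z,\,|v|=1}\mathrm{dist}_\calH\big(\kernel(\cdot,z)v,V\big)
=\inf_{\dim V<j}\ \sup\big\{|h(z)|:\ z\in Z,\ h\perp V,\ \norm{h}_\calH\le1\big\},
\]
where $V$ ranges over subspaces of $\calH$. For $t\ge0$, set
\[
N(t):=\#\{j\ge1: j\le t a_j^2\},\qquad \calW(t):=\sum_{j\le N(t)}a_j^2,\qquad \calW(\infty):=\sum_{j\ge1}a_j^2 .
\]
\end{mydef}

We have $1=a_1\ge a_2\ge\cdots$, so the indices counted by $N(t)$ are $1,\dots,N(t)$. The number $N(t)$ acts as an effective dimension. The function $\calW$ is nondecreasing and right-continuous, and it tends to $\calW(\infty)$.

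\section{Randomized nonparametric adaptive control}
\label{sec:upper}

\subsection{Two adaptation laws}
Fix a gain $\gamma>0$. Set $\kernel_0=\gamma\kernel$ and draw the initial estimate $\hat h_0\sim\mathsf{GP}(0,\gamma\kernel)$, in a jointly measurable version. At step $k$, put
\[
u_k=\hat h_k(z_k),\qquad S_k=\kernel_k(z_k,z_k),\qquad G_k(\cdot)=\kernel_k(\cdot,z_k)(I+S_k)^{-1}.
\]
The \emph{least squares law} is
\begin{equation}
\label{eq:ls}
\hat h_{k+1}=\hat h_k-G_ky_k,\qquad \kernel_{k+1}(z,z')=\kernel_k(z,z')-G_k(z)(I+S_k)G_k(z')^\T .
\end{equation}
This is kernel ridge regression centered at the random function $\hat h_0$. The \emph{gradient law} keeps the kernel fixed and perturbs the observations with independent $\eta_k\sim\Normal(0,I_d)$:
\begin{equation}
\label{eq:grad}
\hat h_{k+1}=\hat h_k-G_k\big(y_k-(I+S_k)^{1/2}\eta_k\big),\qquad \kernel_{k+1}=\kernel_k .
\end{equation}
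Neither law uses the maps $F_k$. The function $\hat h_0$ is needed only at the visited points, where it can be sampled sequentially.

To describe the closed loop, consider the error that the same gains would produce along the same points if there were no noise and no randomization:
\[
m_0=-h,\qquad e_k=m_k(z_k),\qquad m_{k+1}=m_k-G_ke_k .
\]

\begin{obs}[Noise-free representation]
\label{obs:rep}
Let $h$ be any Borel function. Under either law, the conditional distribution of $y_k$ given $(\omega,y_{<k})$ is $\Normal(e_k,I+S_k)$. Moreover, along every trajectory and for every $\bar h\in\calH$,
\begin{equation}
\label{eq:energy}
\sum_{k<T}e_k^\T(I+S_k)^{-1}e_k\le\frac{\norm{\bar h}_\calH^2}{\gamma}+\sum_{k<T}|h(z_k)-\bar h(z_k)|^2 .
\end{equation}
\end{obs}

In law, the state therefore evolves as if the controller learned from noise-free measurements of $h$, at the price of an excess noise covariance $S_k$. The next lemma bounds this price.

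\begin{mylemma}[Squared posterior variances]
\label{lem:var}
Let $0<\gamma\le1/2$. For the least squares law and every sequence of points $z_k\in Z$,
\[
\sum_{k<T}\norm{S_k}_F^2\le120\,d\,\gamma\,\calW(\max\{\gamma T,1\}).
\]
\end{mylemma}

\subsection{Main results}

\begin{thm}[Divergence from the reference model]
\label{thm:upper}
Let $0<\gamma\le1/2$ and $T\in\N\cup\{\infty\}$. Let $h$ be Borel, let $\bar h\in\calH$, and put $\Delta=\sup_z|h(z)-\bar h(z)|$. For every system, both $D_2(P_h^T\|Q^T)$ and $\KL(Q^T\|P_h^T)$ are at most
\[
\frac{3\norm{\bar h}_\calH^2}{\gamma}+3T\Delta^2+
\begin{cases}
120\,d\,\gamma\,\calW(\max\{\gamma T,1\})&\text{for the least squares law},\\
d\,\gamma^2T&\text{for the gradient law}.
\end{cases}
\]
The middle term is read as zero when $\Delta=0$.
\end{thm}

When the widths are square summable and $h\in\calH$, the least squares bound is uniform in the horizon.

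\begin{cor}[Model matching]
\label{cor:transfer}
Suppose that $\sum_ja_j^2<\infty$, and run the least squares law with any $\gamma\in(0,1/2]$. Let $h\in\calH$ and $D=3\norm{h}_\calH^2/\gamma+120d\gamma\sum_ja_j^2$. The following hold for every system.
\begin{enumerate}[(i)]
\item The controller matches the model. Every event $E$ of the infinite trajectory satisfies $P_h^\infty(E)\le e^{D/2}Q^\infty(E)^{1/2}$.
\item The conditional laws of the entire future given $x_{\le k}$, under $P_h^\infty$ and under $Q^\infty$, have total variation distance tending to zero almost surely.
\item If a cost $C(x_0,\dots,x_T)$ is sub-Gaussian under $Q^T$ with variance proxy $vT$, then its expectations under $P_h^T$ and $Q^T$ differ by at most $\sqrt{2vDT}$.
\item Suppose that $|F_k(x,y,\omega_k)-F_k(x',y',\omega_k)|\le\lambda|x-x'|+L|y-y'|$ for all arguments, with $\lambda<1$. Then there is a process $x'$ with law $Q^\infty$, on the same probability space as the closed loop, such that
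\[
\E\sum_{k\ge0}|x_k-x_k'|^2\le\frac{L^2D}{(1-\lambda)^2}.
\]
In particular, $x_k-x_k'\to0$ almost surely.
\end{enumerate}
\end{cor}

Parts (i) and (ii) need no stability, no excitation and no prior bound on $\norm{h}_\calH$. Part (iv) is a stochastic form of exact asymptotic tracking. The reference trajectory $x'$ in (iv) is driven by a white noise that differs from the physical noise $w$.

\paragraph{Random features}
The term $3T\Delta^2$ allows the kernel to be replaced by a random feature approximation. Suppose that $p$ features give $\Delta=O(p^{-1/2})$ with $\norm{\bar h}_\calH=O(1)$. \citet[Section 5]{bts} prove this with high probability for compact $Z$, bounded Fourier features whose frequencies have finite second moment, and functions with a bounded feature density. Take $\gamma\asymp T^{-1/3}$ and $p\asymp T^{2/3}$. The gradient law then has divergence $O(T^{1/3})$, and its cost per step is linear in $p$.

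\section{Optimality}
\label{sec:lower}

\subsection{Main results}
For $B>0$ and $T\in\N\cup\{\infty\}$, define the \emph{critical gain}
\[
\gamma_T:=\min\Big\{1,\ \inf\{\gamma>0:\ \gamma^2\,\calW(\gamma T)\ge B^2\}\Big\}.
\]

\begin{thm}[Minimax cost]
\label{thm:minimax}
There are absolute constants $c,C>0$ such that, for every kernel satisfying Assumption~\ref{assmp:kernel}, every $B>0$ and every $T\in\N\cup\{\infty\}$,
\[
\frac{c}{d}\,\frac{B^2}{\gamma_T}\ \le\ M_T(B)\ \le\ C\,d\,\frac{B^2}{\gamma_T}.
\]
At $T=\infty$ we have $B^2/\gamma_\infty=\max\{B^2,\,B(\sum_ja_j^2)^{1/2}\}$. When the upper bound is finite, it is attained by the least squares law with $\gamma=\gamma_T/2$ if $\gamma_T\ge2/T$, and by the zero input otherwise.
\end{thm}

Infinite relative entropy does not by itself exclude model matching. The next theorem shows that when the series diverges, the failure is complete.

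\begin{thm}[Characterization of model matching]
\label{thm:dichotomy}
Let the kernel satisfy Assumption~\ref{assmp:kernel}.
\begin{enumerate}[(i)]
\item If $\sum_ja_j^2<\infty$, one adaptation law matches the model for every system and every $h\in\calH$.
\item If $\sum_ja_j^2=\infty$, there is a system with the following property. For every randomized controller and every $B>0$, some $h$ with $\norm{h}_\calH\le B$ makes $P_h^\infty$ and $Q^\infty$ mutually singular.
\end{enumerate}
\end{thm}

For comparison, we record what classical estimation arguments give for deterministic controllers.

\begin{myprop}[Deterministic controllers]
\label{prop:det}
For every $B>0$, $T\in\N$ and $\gamma\in(0,1]$,
\[
M_T^{\det}(B)\ge\tfrac1{32}\min\{N(\gamma T)/d,\ B^2/\gamma\}.
\]
Moreover, the conclusion of Theorem~\ref{thm:dichotomy}(ii) holds for deterministic controllers whatever the widths are.
\end{myprop}

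The proof of the first claim is a lower bound on $\frac12\E\sum_k|u_k-h(z_k)|^2$, and that bound also holds for randomized controllers. The benefit of randomization concerns the law of the state trajectory. It does not extend to the input error.

\subsection{Examples of reproducing kernels}
In these examples $B$ and $d$ are fixed and $T\to\infty$.

\paragraph{Sobolev and Mat\'ern kernels}
Let $s>n/2$. Take either $\calH=H^s([0,1]^n;\R^d)$ with $Z=[0,1]^n$, or the functions in $H^s(\R^n;\R^d)$ supported in $[0,1]^n$ with $Z=\R^n$. In both cases the norm is scaled to satisfy Assumption~\ref{assmp:kernel}.

\begin{cor}[Smoothness threshold]
\label{cor:sobolev}
For either Sobolev space,
\[
M_T(B)\asymp\begin{cases}1,&s>n,\\ \sqrt{\log T},&s=n,\\ T^{(n-s)/(n+s)},&n/2<s<n,\end{cases}
\qquad\text{while}\qquad M_T^{\det}(B)\gtrsim T^{n/(2s+n)}.
\]
Model matching is possible for all systems if and only if $s>n$.
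\end{cor}

The systems used for the lower bounds above move $z_k$ along a prescribed schedule. The same polynomial exponent already occurs in the simplest regulation problem, where $h$ is evaluated at the noisy state.

\begin{thm}[A time-invariant system]
\label{thm:plant}
Let $n/2<s<n$ and $d=n$, and let $\calH$ be the compactly supported Sobolev space above. Consider $x_{k+1}=u_k-h(x_k)+w_k$ with a fixed $x_0\notin[0,1]^n$. Then
\[
\inf_{\text{\rm controllers}}\ \sup_{\norm{h}_\calH\le1}\KL(P_h^T\|Q^T)\asymp T^{(n-s)/(n+s)}.
\]
\end{thm}

\paragraph{Linear parameterizations}
If $\dim\calH=p$, then $\sum_ja_j^2\le p$. Hence $M_\infty(B)\le Cd(B^2+B\sqrt p)$.

\paragraph{Dimension-free rates}
Every bounded kernel has $\calW(t)\le t$. Hence $M_T(B)\le Cd(B^2+B^{4/3}T^{1/3})$, with no dependence on $n$.

\paragraph{The Gaussian kernel}
On a cube, the Gaussian RKHS embeds in every Sobolev space. Its widths on any bounded $Z$ are therefore square summable, and Corollary~\ref{cor:transfer} applies. On $Z=\R^n$, the sections $\kernel(\cdot,z)v$ tend weakly to zero as $|z|\to\infty$, so $a_j=1$ for all $j$. In this case $M_T(B)\asymp T^{1/3}$, while $M_T^{\det}(B)\gtrsim T^{1/2}$.

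\section{Continuous time}
\label{sec:cont}
We now return to continuous time, the setting of \citet{bts}. Consider
\begin{equation}
\label{eq:sde}
dx_t=f(x_t,t)\,dt+g(x_t,t)\,dy_t,\qquad dy_t=(u_t-h(x_t))\,dt+dw_t,
\end{equation}
with $x_0\in\R^n$ fixed and $w$ a standard Brownian motion in $\R^d$. We assume that $y$ is observed, as it is when $g$ has full column rank. The reference model is again given by $y=w$. The gradient law becomes
\begin{equation}
\label{eq:contlaw}
u_t=\hat h_t(x_t),\qquad \hat h_t(\cdot)=\hat h_0(\cdot)-\gamma\int_0^t\kernel(\cdot,x_r)\,(dy_r-d\eta_r),\qquad \hat h_0\sim\mathsf{GP}(0,\gamma\kernel),
\end{equation}
where $\eta$ is an independent Brownian motion generated by the controller. The excess variance of Observation~\ref{obs:rep} has no counterpart here, and no condition on the widths is needed.

\begin{thm}[Model matching in continuous time]
\label{thm:cont}
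Let $f$ and $g$ be continuous, and locally Lipschitz in $x$ uniformly on bounded time intervals. Suppose that the reference model does not explode. Let $\kernel$ be a $C^\infty$ kernel on $\R^n$, not necessarily bounded, and let $h\in\calH$ and $\gamma>0$. Then the closed loop \eqref{eq:sde}--\eqref{eq:contlaw} exists for all time. Define $m_t\in\calH$ by
\[
\dot m_t=-\gamma\,\kernel(\cdot,x_t)\,m_t(x_t),\qquad m_0=-h.
\]
Then $y_t-\int_0^tm_r(x_r)\,dr$ is a standard Brownian motion, and $\int_0^\infty|m_t(x_t)|^2dt\le\norm{h}_\calH^2/(2\gamma)$. The controller matches the model, with
\[
\KL(P_h^\infty\|Q^\infty)\le\frac{\norm{h}_\calH^2}{4\gamma},\qquad D_2(P_h^\infty\|Q^\infty)\le\frac{\norm{h}_\calH^2}{2\gamma}.
\]
If $\sup_x\norm{\kernel(x,x)}_{\rm op}\le1$, then also $\E|u_t-h(x_t)|^2\le\norm{h}_\calH^2+\gamma d$ for every $t$.
\end{thm}

For bounded kernels the input thus stays bounded in mean square, without projection, leakage or a deadzone.

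\section{Conclusions and future directions}
With Gaussian noise in the input channel, a randomized controller can reproduce the law of the reference model much more accurately than it can estimate the matched uncertainty. For bounded kernels in discrete time, we identified the optimal worst-case accuracy at every horizon and the exact condition for model matching.

Our arguments use Gaussian noise of known covariance in an essential way, and we do not know whether the same rates hold for other smooth noise densities. The minimax formula is a worst case over systems. A formula for each individual system is open, and would be most useful for translation-invariant kernels on unbounded state spaces. It is also open how the matching cost trades off against the cumulative input error.

\appendix

\section{Preliminary results}
We use the chain rule for $\KL$, data processing, and the inequalities $2\TV^2\le\KL$ and $\TV^2\le H^2\le\KL$. Divergences on the infinite horizon are the increasing limits of their finite-horizon versions. We also use the following standard results.

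\begin{enumerate}[(F1)]
\item \emph{Transport inequality.} If $\E_Qe^{\lambda(C-\E_QC)}\le e^{\lambda^2v/2}$ for all $\lambda\in\R$, then $|\E_PC-\E_QC|\le\sqrt{2v\,\KL(P\|Q)}$.
\item \emph{Hardy's inequality.} If $\rho\ge0$ and $\bar\rho(t)=t^{-1}\int_0^t\rho$, then $\int_0^r\bar\rho^{\,2}\le4\int_0^r\rho^2$ for every $r>0$.
\item \emph{Conditional Borel--Cantelli lemma.} Let $X_j\in[0,1]$ be adapted to $(\calG_j)$. If $\sum_j\E[X_j\mid\calG_{j-1}]=\infty$ almost surely, then $\sum_jX_j=\infty$ almost surely.
\item \emph{Singularity criterion} \citep{kls}. Let $P$ and $Q$ be laws of a sequence with equivalent finite-dimensional marginals. Let $H_k$ be the Hellinger distance between the conditional laws of the $k$th term given the past. If $\sum_kH_k^2=\infty$ holds $P$-almost surely, then $P$ and $Q$ are mutually singular.
\item \emph{Merging} \citep{blackwell}. Let $P\ll Q$ be laws of a sequence in a Euclidean space. Then the total variation distance between the conditional laws of the future given the first $k$ terms tends to zero $P$-almost surely.
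\end{enumerate}

\section{Omitted proofs for Section~\ref{sec:upper}}

\subsection{Proof of Observation~\ref{obs:rep}}

\paragraph{Deterministic points.}
Suppose first that the $z_k$ are deterministic, so that all variables are jointly Gaussian. We claim that, given $y_{<k}$, the function $\hat h_k-h$ has law $\mathsf{GP}(m_k,\kernel_k)$. This holds for $k=0$.

If it holds for $k$, then $y_k$ has conditional law $\Normal(e_k,I+S_k)$. Given $y_{\le k}$, the function $\hat h_k-h$ then has mean $m_k+G_k(y_k-e_k)$ and covariance $\kernel_k-G_k(I+S_k)G_k^\T$. Subtracting $G_ky_k$ changes the mean to $m_{k+1}$. In the gradient law, the independent term $G_k(I+S_k)^{1/2}\eta_k$ also restores the covariance to $\kernel_k$. This proves the claim. The continuous density of $y_{<T}$ is therefore
\begin{equation}
\label{eq:density}
\prod_{k<T}\Normal(y_k;\,e_k,\,I+S_k).
\end{equation}

\paragraph{General systems.}
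Fix $\omega$, so that $z_k$ is a function of $y_{<k}$. Given the seed, the density of $y_{<T}$ is
\[
\prod_{k<T}\Normal\big(y_k;\,\hat h_k(z_k)-h(z_k),\,I\big),
\]
where $\hat h_k$ is computed from the seed, $z_{<k}$ and $y_{<k}$. At any fixed argument $y$, this expression coincides with the one for the deterministic points $z_k(y_{<k})$. Its average over the seed is therefore \eqref{eq:density}. Since $e_k$ and $S_k$ depend only on $z_{\le k}$, and hence only on $y_{<k}$, the factors in \eqref{eq:density} are the conditional densities.

\paragraph{The energy bound.}
Inequality \eqref{eq:energy} concerns a fixed sequence of points. For least squares, $y_{<T}$ is an invertible triangular linear transform of $(\hat h_0(z_k)-h(z_k)+w_k)_{k<T}$. This vector has law $\Normal(-\mathbf h,I+\gamma\mathbf K)$, where $\mathbf h=(h(z_k))_{k<T}$ and $\mathbf K$ is the Gram matrix. The Mahalanobis length of the mean is invariant under invertible linear maps. The left side of \eqref{eq:energy} therefore equals
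\[
\mathbf h^\T(I+\gamma\mathbf K)^{-1}\mathbf h=\min_{\bar h\in\calH}\Big\{\gamma^{-1}\norm{\bar h}_\calH^2+\sum_{k<T}|h(z_k)-\bar h(z_k)|^2\Big\}.
\]

For the gradient law, put $\bar m_k=m_k+h-\bar h\in\calH$, $r_k=h(z_k)-\bar h(z_k)$ and $R_k=(I+S_k)^{-1}$. Then $\bar m_{k+1}=\bar m_k-\gamma\kernel(\cdot,z_k)R_ke_k$ and $R_kS_kR_k=R_k-R_k^2$. Hence
\begin{align*}
\gamma^{-1}\big(\norm{\bar m_{k+1}}_\calH^2-\norm{\bar m_k}_\calH^2\big)
&=-2(e_k+r_k)^\T R_ke_k+e_k^\T(R_k-R_k^2)e_k\\
&\le-e_k^\T R_ke_k+|r_k|^2 .
\end{align*}
Sum over $k$ and use $\bar m_0=-\bar h$. \qed

\subsection{Proof of Lemma~\ref{lem:var}}
We may take $T$ finite. Define the nonincreasing function
\[
\rho(t)=\inf_{j\ge1}\Big\{\frac{j-1}{t}+a_j^2\Big\}\le1 .
\]

\paragraph{Reduction to scalar observations.}
For each $k$, choose an orthonormal eigenbasis $v_{k,1},\dots,v_{k,d}$ of $S_k$. List the elements $\kernel(\cdot,z_k)v_{k,i}$ in order as $\phi_1,\dots,\phi_{dT}$. The $d$ scalar observations made at step $k$ are uncorrelated under $\kernel_k$, so conditioning on some of them leaves the variances of the others unchanged. The eigenvalues of all the $S_k$ are thus the numbers
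\[
\sigma_i=\Big\langle\phi_i,\Big(\gamma^{-1}I+\sum_{l<i}\phi_l\otimes\phi_l\Big)^{-1}\phi_i\Big\rangle\le\gamma\le\tfrac12 .
\]

\paragraph{The $M$th largest variance.}
Let $\mathcal I$ index the $M$ largest $\sigma_i$, and let $\sigma_{(M)}$ be the smallest of these. Let $\mu_1\ge\dots\ge\mu_M$ be the eigenvalues of the Gram matrix of $(\phi_i)_{i\in\mathcal I}$. Deleting the terms with $l\notin\mathcal I$ can only increase each $\sigma_i$. The matrix determinant lemma then gives
\[
M\log(1+\sigma_{(M)})\le\sum_i\log(1+\gamma\mu_i)=\int_0^\gamma\sum_i\frac{\mu_i}{1+r\mu_i}\,dr .
\]
For every $j$ we have $\sum_{i\ge j}\mu_i=\min_{\dim V<j}\sum_{i\in\mathcal I}\mathrm{dist}(\phi_i,V)^2\le Ma_j^2$. The integrand is therefore at most $\inf_j\{(j-1)/r+Ma_j^2\}=M\rho(rM)$. Since $\sigma\le\frac54\log(1+\sigma)$ on $[0,\frac12]$, we obtain
\[
\sigma_{(M)}\le\tfrac54\,\gamma\,\bar\rho(\gamma M),\qquad \bar\rho(t)=\frac1t\int_0^t\rho .
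\]

\paragraph{Summation.}
Both $\rho$ and $\bar\rho$ are nonincreasing. By (F2),
\begin{equation}
\label{eq:hardy}
\sum_{k<T}\norm{S_k}_F^2=\sum_{M\le dT}\sigma_{(M)}^2\le\frac{25}{16}\gamma\int_0^{\gamma dT}\bar\rho^{\,2}\le\frac{25}{4}\gamma d\int_0^{\gamma T}\rho^2 .
\end{equation}
For $r\ge1$ we have $N(r)\ge1$. The choice $j=N(r)+1$ has $a_j^2<j/r$, and so $\rho(r)\le3N(r)/r$. Also $N(r)^2=\sum_j(2j-1)\ind\{r\ge j/a_j^2\}$. For $t\ge1$, it follows that
\[
\int_0^t\rho^2\le1+9\sum_{j\le N(t)}(2j-1)\frac{a_j^2}{j}\le19\,\calW(t).
\]
Insert this in \eqref{eq:hardy} and use $19\cdot25/4<120$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
The state trajectory is a function of $(\omega,y)$, and $\omega$ has the same law in both models. It suffices to bound the divergences of $y_{<T}$ for fixed $\omega$ and finite $T$.

Let $\ell_k$ be the density of $\Normal(e_k,I+S_k)$ with respect to $\Normal(0,I)$, evaluated at $y_k$. Since $0\preceq S_k\preceq\frac12I$, a Gaussian integral gives
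\begin{align*}
c_k:=\log\E_Q[\ell_k^2\mid y_{<k}]&=e_k^\T(I-S_k)^{-1}e_k-\tfrac12\log\det(I-S_k^2)\\
&\le3e_k^\T(I+S_k)^{-1}e_k+\norm{S_k}_F^2 .
\end{align*}
Apply \eqref{eq:energy}, together with Lemma~\ref{lem:var} for least squares or $\norm{S_k}_F^2\le d\gamma^2$ for the gradient law. Along every trajectory, $\sum_kc_k$ is then at most the stated bound. The product $\prod_k\ell_k^2e^{-c_k}$ is a $Q$-martingale with mean one, which proves the bound on $D_2$.

For the reverse divergence, $\log(1+\sigma)-\sigma/(1+\sigma)\le\sigma^2/2$ gives
\[
\KL\big(\Normal(0,I)\,\|\,\Normal(e_k,I+S_k)\big)\le\tfrac12e_k^\T(I+S_k)^{-1}e_k+\tfrac14\norm{S_k}_F^2 .
\]
The chain rule completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:transfer}}
Theorem~\ref{thm:upper} with $\bar h=h$ and $T=\infty$ gives absolute continuity in both directions. The inequality in (i) is Cauchy--Schwarz. Parts (ii) and (iii) follow from (F5) and (F1).

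For (iv), put $w_k'=(I+S_k)^{-1/2}(y_k-e_k)$. By Observation~\ref{obs:rep}, the $w'_k$ are i.i.d.\ $\Normal(0,I)$ and independent of $\omega$. Since $y_k-w_k'=e_k+((I+S_k)^{1/2}-I)w_k'$,
\[
\E\sum_k|y_k-w_k'|^2\le\E\sum_k\Big(|e_k|^2+\tfrac14\norm{S_k}_F^2\Big)\le D .
\]
Let $x_0'=x_0$ and $x_{k+1}'=F_k(x_k',w_k',\omega_k)$. Then $x'$ has law $Q^\infty$, and $|x_{k+1}-x'_{k+1}|\le\lambda|x_k-x'_k|+L|y_k-w_k'|$. Young's convolution inequality gives the claim. \qed

\section{Omitted proofs for Section~\ref{sec:lower}}
All systems used for lower bounds have a fixed $x_0$ and satisfy $x_{k+1}=y_k$. The state trajectory is then $y$ itself, which is i.i.d.\ $\Normal(0,I)$ under $Q$. Let $\tau_k$ be the total variation distance between $\Normal(0,I)$ and the conditional law of $y_k$ given $y_{<k}$ under $P_h$. The chain rule and Pinsker's inequality give
\begin{equation}
\label{eq:chain}
\KL(P_h^T\|Q^T)\ge2\sum_{k<T}\E_h\tau_k^2 .
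\end{equation}

\subsection{A two-point lemma}
In the following lemma, $A$ stands for the past states and $U$ for the current input.

\begin{mylemma}
\label{lem:two}
Let $0<\delta\le1$. Let $P_+$ and $P_-$ be two laws of a pair $(A,U)$, with $U\in\R^d$, such that $\KL(P_+\|P_-)\le\alpha\delta$. Let $h_\pm(A)\in\R^d$ satisfy $|h_+(A)-h_-(A)|=2\delta$ on an event $E$ determined by $A$. Let $w\sim\Normal(0,I)$ be independent of $(A,U)$. Denote by $\tau_\pm(A)$ the total variation distance between $\Normal(0,I)$ and the conditional law of $U-h_\pm(A)+w$ given $A$ under $P_\pm$. Then
\[
P_+(E,\ \tau_+>\delta/10)+P_-(E,\ \tau_->\delta/10)\ge P_+(E)-\sqrt{\alpha/2}-4\alpha .
\]
\end{mylemma}

\begin{proof}
Let $E'=E\cap\{\max(\tau_+,\tau_-)\le\delta/10\}$, and let $\nu_\pm$ be the conditional laws of $U$ given $A$. We first show that
\begin{equation}
\label{eq:hell}
H^2(\nu_+,\nu_-)\ge\delta/4\qquad\text{on }E'.
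\end{equation}
Write $h_\pm=c\pm\delta v$ with $|v|=1$, and put $X=\exp(\mathrm i\ip{v}{U-c})$. The characteristic function of $U-h_\pm+w$ at $v$ equals $e^{-1/2}e^{\mp\mathrm i\delta}\E_{\nu_\pm}X$. It differs from $e^{-1/2}$ by at most $2\tau_\pm$. On $E'$, therefore,
\[
|\E_{\nu_\pm}X-e^{\pm\mathrm i\delta}|\le2\sqrt e\,\delta/10\le\delta/3 .
\]
The variances $1-|\E_{\nu_\pm}X|^2$ are then at most $2\delta/3$. The distance $r$ between the two means satisfies $r\ge2\sin\delta-2\delta/3\ge\delta$. Let $\bar X$ be the midpoint of the means. By Cauchy--Schwarz,
\[
r^2=\Big|\int(X-\bar X)(d\nu_+-d\nu_-)\Big|^2\le2H^2\int|X-\bar X|^2(d\nu_++d\nu_-)\le H^2\Big(\frac{8\delta}3+r^2\Big).
\]
Hence $H^2\ge\delta^2/(8\delta/3+\delta^2)\ge\delta/4$, which is \eqref{eq:hell}.

Now let $p_\pm$ be the densities of $A$ with respect to a common dominating measure. Factoring the Hellinger affinity gives
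\[
\alpha\delta\ge H^2(P_+,P_-)\ge\int\sqrt{p_+p_-}\,H^2(\nu_+,\nu_-)\ge\frac\delta4\int_{E'}\min(p_+,p_-).
\]
The left side of the claimed inequality is at least $\int_{E\setminus E'}\min(p_+,p_-)$. This is at least $P_+(E)-\TV(P_+,P_-)-4\alpha$, and Pinsker's inequality finishes the proof.
\end{proof}

\subsection{A hypercube adapted to the kernel}
\label{app:cube}
Put $b_j=a_{d(j-1)+1}$. As long as $b_j>0$, we choose points $\bar z_j$ and functions $\psi_j$ inductively. The space $V_{j-1}=\sum_{l<j}\kernel(\cdot,\bar z_l)\R^d$ has dimension at most $d(j-1)$. There are therefore a point $\bar z_j$ and a unit vector $v$ such that $\kernel(\cdot,\bar z_j)v$ has distance at least $b_j/2$ from $V_{j-1}$. Let $\psi_j$ be its normalized component orthogonal to $V_{j-1}$. The $\psi_j$ are orthonormal, and the reproducing property gives
\[
\psi_j(\bar z_l)=0\quad(l<j),\qquad |\psi_j(\bar z_j)|\ge b_j/2 .
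\]

Given amplitudes $\delta_j\in(0,1]$ and independent uniform signs $\varepsilon_j$, set
\begin{equation}
\label{eq:cube}
h_\varepsilon=\sum_j\varepsilon_j\delta_j\frac{\psi_j}{|\psi_j(\bar z_j)|},\qquad\text{so that}\qquad\norm{h_\varepsilon}_\calH^2\le4\sum_j\frac{\delta_j^2}{b_j^2}.
\end{equation}
Given integers $L_j\ge1$, consider the system in which $z_k=\bar z_1$ for $L_1$ steps, then $z_k=\bar z_2$ for $L_2$ steps, and so on. If there are finitely many blocks, the schedule continues arbitrarily after the last one. The sign $\varepsilon_j$ has no effect before block $j$. During block $j$, flipping it moves $h_\varepsilon(z_k)$ by a vector of length $2\delta_j$.

Let $\calG_j$ be generated by $\varepsilon_1,\dots,\varepsilon_j$ and the $y_k$ in the first $j$ blocks. For $k$ in block $j$, the variable $\tau_k$ computed under $P_{h_\varepsilon}$ is $\calG_j$-measurable.

\begin{mylemma}
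\label{lem:block}
Suppose that $L_j\delta_j\le1/32$. For every controller and every step $k$ in block $j$,
\[
\mathbb P(\tau_k>\delta_j/10\mid\calG_{j-1})\ge1/4 .
\]
\end{mylemma}

\begin{proof}
Condition on $\calG_{j-1}$. The sign $\varepsilon_j$ is still uniform and independent of the seed. Let $A$ consist of the $y_l$ in block $j$ with $l<k$, and let $U=u_k$. The pair $(A,U)$ is a function of the seed and of fewer than $L_j$ observations $y_l-u_l$. Given $\varepsilon_j$, these observations are i.i.d.\ $\Normal(-h_\varepsilon(\bar z_j),I)$ and independent of the seed.

The relative entropy between the laws of $(A,U)$ for the two signs is thus at most $2L_j\delta_j^2\le\delta_j/16$. Apply Lemma~\ref{lem:two} with $\alpha=1/16$ and $E$ the sure event. The two probabilities sum to at least $1/2$, so their average is at least $1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

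\paragraph{Upper bound.}
We may assume $\gamma_T>0$. If $\gamma_T\ge2/T$, take $\gamma=\gamma_T/2$. Then $\gamma T\ge1$ and $\gamma^2\calW(\gamma T)<B^2$. Theorem~\ref{thm:upper} gives the bound $(3+120d)B^2/\gamma\le246\,dB^2/\gamma_T$. If $\gamma_T<2/T$, the zero input has cost at most $B^2T/2\le B^2/\gamma_T$.

\paragraph{Lower bound.}
We have $M_\infty\ge M_T$, and $\gamma_T$ decreases to $\gamma_\infty=\min\{1,B/\sqrt{\calW(\infty)}\}$. It therefore suffices to treat finite $T$.

Suppose that $\gamma_T=1$. Take $z_0=\bar z_1$ and $h=\pm B\psi_1$. The law of $u_0$ is the same for both signs. If both costs are finite, $y_0$ is integrable, and $|\E y_0|\ge B/2$ for one of the signs. By (F1), the cost for that sign is at least $B^2/8$.

Suppose now that $\gamma:=\gamma_T<1$. By right-continuity, $\gamma^2\calW(\gamma T)\ge B^2$. Put
\begin{equation}
\label{eq:schedule}
J=\lceil N(\gamma T)/d\rceil,\qquad L_j=\Big\lfloor\frac1{\gamma b_j^2}\Big\rfloor\ge\frac1{2\gamma b_j^2}\quad(j\le J).
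\end{equation}
Since $J\le d(J-1)+1\le\gamma Tb_J^2$, the blocks fit in the horizon: $\sum_jL_j\le J/(\gamma b_J^2)\le T$. By monotonicity of the widths, $\Sigma:=\sum_{j\le J}b_j^2\ge\calW(\gamma T)/d$. Choose
\[
\delta_j=\beta\gamma b_j^2,\qquad \beta^2=\frac{B^2}{1024\,d\,\gamma^2\Sigma}\le\frac1{1024}.
\]
Then $L_j\delta_j\le\beta\le1/32$, and \eqref{eq:cube} gives $\norm{h_\varepsilon}_\calH^2\le4\beta^2\gamma^2\Sigma\le B^2$. By \eqref{eq:chain} and Lemma~\ref{lem:block}, every controller satisfies
\[
\E_\varepsilon\KL(P^T_{h_\varepsilon}\|Q^T)\ge\frac1{200}\sum_{j\le J}L_j\delta_j^2\ge\frac{\beta^2\gamma\Sigma}{400}=\frac{B^2}{409600\,d\,\gamma}.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:dichotomy}}
Part (i) is Corollary~\ref{cor:transfer}. For (ii), note that $\Sigma_j:=\sum_{l\le j}b_l^2\to\infty$ and $\Sigma_1=1$. The Abel--Dini theorem gives $\sum_jb_j^2/\Sigma_j=\infty$, and telescoping gives $\sum_jb_j^2/\Sigma_j^2\le2$.

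Use the schedule $L_j=\lfloor\Sigma_j/b_j^2\rfloor$, which depends only on the kernel. Given $B$, set $\delta_j=\beta b_j^2/\Sigma_j$ with $\beta=\min\{1/32,B/3\}$. Then
\[
\norm{h_\varepsilon}_\calH^2\le8\beta^2\le B^2,\qquad L_j\delta_j\le1/32,\qquad\sum_jL_j\delta_j^2=\infty .
\]
Let $X_j$ be $\delta_j^2$ times the number of steps $k$ in block $j$ with $\tau_k>\delta_j/10$. Then $X_j\in[0,1]$, and Lemma~\ref{lem:block} gives $\E[X_j\mid\calG_{j-1}]\ge L_j\delta_j^2/4$. By (F3), $\sum_k\tau_k^2\ge\sum_jX_j/100=\infty$ almost surely.

For almost every $\varepsilon$, this divergence holds $P^\infty_{h_\varepsilon}$-almost surely. The finite-dimensional marginals of $P^\infty_{h_\varepsilon}$ have positive densities, and $\tau_k\le H_k$. Hence (F4) gives singularity. \qed

\subsection{Proof of Proposition~\ref{prop:det}}
We may assume $N(\gamma T)\ge1$. Use the schedule \eqref{eq:schedule} with $\delta_j^2=\beta\gamma b_j^2$ and $\beta=\frac14\min\{1,B^2/(\gamma J)\}$. Then $\norm{h_\varepsilon}_\calH\le B$.

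For $k$ in block $j$, flipping $\varepsilon_j$ changes the law of $u_k$ by at most $2L_j\delta_j^2\le1/2$ in relative entropy, and hence by at most $1/2$ in total variation. The squared distances from any input to the two values of $h_\varepsilon(z_k)$ sum to at least $2\delta_j^2$. Averaging over the signs gives
\[
\E\sum_{k<T}|u_k-h_\varepsilon(z_k)|^2\ge\frac12\sum_jL_j\delta_j^2\ge\frac{\beta J}4=\frac1{16}\min\{J,B^2/\gamma\}.
\]
For a deterministic controller, $u_k$ is a function of $y_{<k}$, so the relative entropy is half of the expected sum. This proves the first claim.

For the second claim, take $z_k=\bar z_1$ for all $k$ and $h=r\psi_1$ with $|r|\le B$. The events $\{T^{-1}\sum_{k<T}(u_k-y_k)\to r\psi_1(\bar z_1)\}$ are determined by the state trajectory and are disjoint for distinct $r$. Each has probability one under the corresponding $P_h^\infty$. At most countably many have positive probability under $Q^\infty$. \qed

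\subsection{Proof of Corollary~\ref{cor:sobolev}}
We first recall why $a_j\asymp j^{1/2-s/n}$. By \citet{novak}, there are $j$ points of the cube such that every $h$ vanishing at them satisfies $\sup|h|\lesssim j^{1/2-s/n}\norm{h}_{H^s}$. This gives the upper bound.

For the lower bound, divide the cube into $m^n$ equal cells. Let $\chi_i$ be rescaled copies of one smooth bump with values in $[0,1]$, supported inside cell $i$ and equal to one on the concentric cube of half the side length. We call this smaller cube the \emph{core} of the cell. Disjointness of the supports gives
\begin{equation}
\label{eq:bumps}
\Big\|\sum_ic_i\chi_i\Big\|_{H^s}\lesssim m^{s-n/2}|c|
\end{equation}
for integer $s$, and interpolation extends this to all $s\ge0$. A subspace of $\R^{m^n}$ of codimension at most $m^n/2$ contains a unit vector with a coordinate of size at least $2^{-1/2}$, because its orthogonal projection has trace at least $m^n/2$. Taking $2j\le m^n\lesssim j$ gives $a_j\gtrsim j^{1/2-s/n}$.

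Consequently $N(t)\asymp t^{n/(2s)}$ for large $t$. The function $\calW(t)$ is of order $1$, $\log t$ or $t^{n/s-1}$ according as $s>n$, $s=n$ or $s<n$. Solving $\gamma^2\calW(\gamma T)\asymp1$ gives the three rates by Theorem~\ref{thm:minimax}. Proposition~\ref{prop:det} with $\gamma=T^{-n/(2s+n)}$ gives the deterministic bound. The last statement follows from Theorem~\ref{thm:dichotomy}. \qed

\subsection{Proof of Theorem~\ref{thm:plant}}
The upper bound follows from Corollary~\ref{cor:sobolev}. For the lower bound, fix a unit vector $v$ and let $h_\varepsilon=\delta\sum_i\varepsilon_i\chi_iv$ with $\delta=c_0m^{-s}$. By \eqref{eq:bumps}, $\norm{h_\varepsilon}_\calH\le1$ if the constant $c_0\le1$ is small enough.

Let $L=\lfloor\alpha/(2\delta)\rfloor$, where the constant $\alpha>0$ is chosen below. Let $c_1>0$ be the minimum of the standard Gaussian density on the cube. For large $T$, take the largest $m$ with $m^nL\le c_1(T-1)$. Then $m^nL\asymp T$ and $m\asymp T^{1/(n+s)}$.

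\paragraph{The cells are visited.}
For $l\le L$, let $E_{i,l}$ be the event that the $l$th visit to cell $i$ occurs before time $T$ and lies in the core. Under $Q$, the states $x_1,x_2,\dots$ are i.i.d.\ Gaussian. The number of visits to a cell is binomial with mean at least $L$, so it is at least $L$ with probability at least $1/2$. Hence $Q(E_{i,l})\ge2q$ for a constant $q>0$ that depends only on $n$.

Changing one state changes $V:=\sum_{i,l}\ind_{E_{i,l}}$ by at most $2$. McDiarmid's bound on the moment generating function and (F1) give
\[
\E_{h_\varepsilon}V\ge2q\,m^nL-\sqrt{2T\,\KL(P_{h_\varepsilon}^T\|Q^T)} .
\]
If the square root exceeds $q\,m^nL$ for some $\varepsilon$, the cost is at least of order $T$ and we are done. We may thus assume that $\E_{h_\varepsilon}V\ge q\,m^nL$ for every $\varepsilon$.

\paragraph{Early visits are costly.}
Fix $(i,l)$, and let $t$ be the minimum of $T$ and the time of the $l$th visit to cell $i$. Let $A=(x_0,\dots,x_t)$ and $U=u_t$. Compare $\varepsilon$ with the sign vector obtained by flipping $\varepsilon_i$. The two functions differ only in cell $i$, by at most $2\delta$, and by exactly $2\delta$ on its core. By the chain rule conditional on the seed, the two laws of $(A,U)$ have relative entropy at most $2\delta^2L\le\alpha\delta$.

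Choose $\alpha$ so that $\sqrt{\alpha/2}+4\alpha\le q/2$. Apply Lemma~\ref{lem:two} with $E=E_{i,l}$, average over $\varepsilon$, and sum over $(i,l)$. Distinct pairs $(i,l)$ correspond to distinct times, so
\[
2\,\E\,\#\{k<T:\tau_k>\delta/10\}\ge\E V-\tfrac q2m^nL\ge\tfrac q2m^nL .
\]
By \eqref{eq:chain}, the average cost is at least of order $m^nL\delta^2\asymp m^{n-s}\asymp T^{(n-s)/(n+s)}$. \qed

\section{Omitted proofs for Section~\ref{sec:cont}}

\subsection{Proof of Theorem~\ref{thm:cont}}
The identity $\frac{d}{dt}\norm{m_t}_\calH^2=-2\gamma|m_t(x_t)|^2$ gives $\norm{m_t}_\calH\le\norm h_\calH$ and the integral bound along every trajectory.

\paragraph{A finite-dimensional computation.}
Let $\Psi\in\R^{d\times p}$ be constant, and let $\theta_0\sim\Normal(m_0,\gamma I)$. Consider
\[
dy=\Psi\theta\,dt+dw,\qquad d\theta=-\gamma\Psi^\T(dy-d\eta),\qquad\dot m=-\gamma\Psi^\T\Psi m .
\]
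Put $\tilde\theta=\theta-m$ and $dw'=dy-\Psi m\,dt=\Psi\tilde\theta\,dt+dw$. Then
\[
d\tilde\theta=-\gamma\Psi^\T\Psi\tilde\theta\,dt-\gamma\Psi^\T(dw-d\eta),
\]
so the covariance of $\tilde\theta$ remains $\gamma I$. For bounded deterministic $\varphi$, let $I_t=\int_0^t\varphi^\T dw'$ and $c_t=\E[\tilde\theta_tI_t]$. It\^o's formula gives
\[
\dot c=-\gamma\Psi^\T\Psi c+\gamma\Psi^\T\varphi-\gamma\Psi^\T\varphi,\qquad\tfrac{d}{dt}\E I_t^2=2\varphi^\T\Psi c+|\varphi|^2 .
\]
Thus $c\equiv0$ and $\E I_t^2=\int_0^t|\varphi|^2$. All these variables are jointly Gaussian. It follows that $w'$ is a Brownian motion and that $\theta_t$ has law $\Normal(m_t,\gamma I)$ given $y_{[0,t]}$.

By induction over intervals, both conclusions hold when $\Psi_t$ is a bounded step process whose value on each interval is determined by the earlier path of $y$. In that case $w'$ is a Brownian motion in the filtration of $y$.

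\paragraph{Change of measure.}
Since $\kernel$ is smooth, $\hat h_0$ has a smooth version. Given $\hat h_0$, the pair $(x_t,\hat h_t-\hat h_0)$ solves an equation in $\R^n\times\calH$ whose coefficients are Lipschitz on bounded sets. It therefore has a unique maximal solution. Fix $R$ and $T$, and let $\tau_R$ be the exit time of $x$ from the ball of radius $R$. Before $\tau_R$, the $\calH$ component has coefficients of linear growth and cannot explode.

Let $\mathbb Q$ be a measure under which $y$ and $\eta$ are Brownian motions, $\hat h_0\sim\mathsf{GP}(0,\gamma\kernel)$, and all three are independent. Under $\mathbb Q$, let $x$ solve $dx=f\,dt+g\,dy$, and define $\hat h_t$ by \eqref{eq:contlaw}. Put
\[
\Psi_t\bar h=\ind\{t<\tau_R\}\,\bar h(x_t)\quad(\bar h\in\calH),\qquad r_t=\ind\{t<\tau_R\}\,(\hat h_t-h)(x_t).
\]
For an adapted process $a$, write $\calE(a)=\exp(\int_0^Ta^\T dy-\frac12\int_0^T|a|^2dt)$. Apply Girsanov's theorem given $\hat h_0$, localizing in $\norm{\hat h_t-\hat h_0}_\calH$. It shows that $\calE(r)\,\mathbb Q$ is a probability measure and gives the law of the closed loop up to time $\min\{\tau_R,T\}$. We claim that
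\begin{equation}
\label{eq:proj}
\E_{\mathbb Q}[\calE(r)\mid y]=\calE(\Psi m).
\end{equation}

\paragraph{Approximation.}
Let $(\phi_j)$ be an orthonormal basis of $\calH$, and write $\hat h_0=\sum_j\xi_j\phi_j$ with $\xi_j$ i.i.d.\ $\Normal(0,\gamma)$. Choose uniformly bounded step processes $\Psi^p$, adapted to $y$ and vanishing on $\phi_j$ for $j>p$, such that $\E_{\mathbb Q}\int_0^T\norm{\Psi_t^p-\Psi_t}_{\rm HS}^2\,dt\to0$. Let $m^p$ solve $\dot m^p=-\gamma(\Psi^p)^*\Psi^pm^p$ from $m_0^p=-\sum_{j\le p}\ip{h}{\phi_j}\phi_j$, and let
\[
\theta_t^p=m_0^p+\sum_{j\le p}\xi_j\phi_j-\gamma\int_0^t(\Psi^p)^*(dy-d\eta).
\]
The finite-dimensional computation and Girsanov's theorem give $\E_{\mathbb Q}[\calE(\Psi^p\theta^p)\mid y]=\calE(\Psi^pm^p)$.

By It\^o's isometry and the independence of $(\xi_j)$ and $y$, we have $\Psi^p\theta^p\to r$ in $L^2[0,T]$ in probability. By Gr\"onwall's inequality, $\Psi^pm^p\to\Psi m$ in the same sense. Both exponentials therefore converge in probability. Since $\int_0^T|\Psi^pm^p|^2dt\le\norm h_\calH^2/(2\gamma)$,
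\begin{equation}
\label{eq:l2}
\E_{\mathbb Q}\,\calE(\Psi^pm^p)^2\le\exp\big(\norm h_\calH^2/(2\gamma)\big).
\end{equation}
Thus $\calE(\Psi^pm^p)\to\calE(\Psi m)$ in $L^1$, and the limit also satisfies \eqref{eq:l2}. Fatou's lemma shows that the left side of \eqref{eq:proj} is at most the right side. Both sides have mean one, so they are equal.

\paragraph{Conclusion.}
By \eqref{eq:proj}, \eqref{eq:l2} and Cauchy--Schwarz, the closed-loop probability of $\{\tau_R\le T\}$ is at most $\exp(\norm h_\calH^2/(4\gamma))\,\mathbb Q(\tau_R\le T)^{1/2}$. This tends to zero as $R\to\infty$, so the closed loop does not explode.

The density process of $y$ with respect to Wiener measure is then the stochastic exponential of $\int m_t(x_t)^\T dy_t$. The quadratic variation of this integral over $[0,\infty)$ is at most $\norm h_\calH^2/(2\gamma)$. The density process therefore converges in $L^2$ to a strictly positive limit. This gives mutual absolute continuity and the bound on $D_2$. Girsanov's theorem shows that $y_t-\int_0^tm_r(x_r)\,dr$ is a Brownian motion, and that
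\[
\KL(P_h^\infty\|Q^\infty)\le\frac12\,\E\int_0^\infty|m_t(x_t)|^2dt\le\frac{\norm h_\calH^2}{4\gamma}.
\]

Finally, suppose that $\norm{\kernel(x,x)}_{\rm op}\le1$ for all $x$. Under $\calE(\Psi^p\theta^p)\,\mathbb Q$ and given $y$, the vector $\theta_T^p$ is Gaussian with mean $m_T^p$ and covariance at most $\gamma I$. Hence
\[
\E_{\mathbb Q}\big[\calE(\Psi^p\theta^p)\,|\Psi_T\theta_T^p|^2\big]\le\norm h_\calH^2+\gamma d .
\]
Since $\Psi_T\theta^p_T\to r_T$ in probability, Fatou's lemma gives the same bound for $\E_{\mathbb Q}[\calE(r)|r_T|^2]$. Letting $R\to\infty$ proves the last claim. \qed

\end{document}
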